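# Sharp Accuracy Thresholds for Learned Backstepping Kernels on Time-Periodic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a learned backstepping kernel must be to stabilize a one-dimensional reaction–diffusion equation with an analytic, periodically moving boundary. Yan, Liu and Han require the kernel error and two residuals of the kernel equation to be uniformly small. We measure the residuals in $L^2$ and the kernel error in $L^p$, over one period. A small loss then guarantees exponential stability if and only if $p\ge4$. It guarantees an $L^2$ overshoot bound independent of the learned kernel if and only if $p>6$. In particular, for every such boundary there are tanh networks with sine–cosine time encoding whose mean-square loss is arbitrarily small and whose closed loop grows at an arbitrarily large exponential rate. We also consider kernels that may jump every $\tau$ time units, where $\tau$ divides the period. The uniform error that can be tolerated is then of exact order $\sqrt\tau$ as $\tau\to0$. The counterexamples are explicit constructions, not outcomes of training.

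**Key words:** parabolic equation; time-varying domain; backstepping method; DeepONet; physics-informed loss; critical exponent.

## 1 Introduction

### 1.1 Background

Backstepping stabilizes a parabolic equation by mapping it to a stable one with a Volterra transformation. When the coefficients or the domain vary in time, the kernel of this transformation also depends on time [2, 3, 4]. Such kernels go back to the transformation operators of Colton [5]. They are expensive to compute, which makes them natural targets for neural operators such as DeepONet [6].

Krstic, Bhan and Shi [7] proved that a learned stationary kernel is stabilizing when its error and the residuals of its equation are uniformly small. Adaptive designs were treated in [8], and time-dependent kernels on a fixed interval in [9]. Vazquez and Krstic [10] assumed accuracy of the feedback gain alone. Yan, Liu and Han [1] extended the approach of [7] to a moving boundary. For a boundary of period $P$, they proved stability on an infinite horizon for two architectures. With sine–cosine time encoding, their uniform tolerance does not depend on $P$. Without the encoding, their condition forces the error to be $O(P)$ as $P\to0$.

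Two questions remain. First, the theorems of [1] need uniform bounds, while its experiments report root-mean-square errors. It is not known which integral norms of the error and residuals suffice. Second, the advantage of the encoding is inferred from two sufficient conditions, so it could be an artifact of the proof.

The closest work on the first question concerns other equations. Wang, Li, He and Wang [11] showed that an $L^p$ residual loss controls the solution of certain Hamilton–Jacobi–Bellman equations only for large $p$. Ko et al. [12] gave counterexamples to the $L^2$ loss for the BGK model. We take the idea of looking for a threshold exponent from [11]. The mechanism here is different: in our examples for $p<4$, both the residuals and the error of the learned function are small, and yet the feedback destabilizes.

### 1.2 Contributions and Novelties

Fix any positive, analytic, periodic boundary. Let $\mathcal E_p$ be the sum of the $L^p$ norm of the kernel error and the $L^2$ norms of the two residuals. Our results are the following.

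(1) For $p\ge4$, a small $\mathcal E_p$ implies exponential stability with no loss in the nominal decay rate of [1]. For $p>6$, the overshoot is also bounded independently of the learned kernel (Theorem 3.3).

(2) Both exponents are sharp, including the endpoints. For $p<4$, there are kernels with arbitrarily small $\mathcal E_p$ and any prescribed growth rate (Theorem 4.2). For $p\le6$, there are kernels with arbitrarily small $\mathcal E_p$ and arbitrarily large overshoot (Theorem 4.3). These kernels are periodic and have uniformly small residuals. Both failures occur for the time encoding of [1] (Corollary 4.4).

(3) For kernels that may jump every $\tau$ time units, the tolerable uniform error has exact order $\sqrt\tau$ as $\tau\to0$ (Theorem 3.4). Hence the condition $O(P)$ of [1] can be relaxed to $O(\sqrt P)$, and in general no further. The advantage of periodic encoding is therefore real.

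The exponents come from boundary layers of width $h$ and duration $h^2$ at the actuated end. A kernel that reads one such layer and writes another with gain $A$ has size $A/h$ on a set of volume $h^4$. Its $L^p$ norm is $Ah^{4/p-1}$, so amplification is almost free when $p<4$. Similarly, a layer of unit energy has space-time $L^p$ norm $h^{3/p-1/2}$, which is small when $p<6$.

### 1.3 Organization

Section 2 describes the plant, the kernels and the loss. Section 3 proves the stability results and the square-root law. Section 4 constructs the counterexamples for the $L^p$ loss. Section 5 concludes.

## 2 Preliminaries

We rescale time so that the diffusion coefficient equals one. After removal of the advection term, the plant of [1, 4] is

$$
v_t=v_{xx}+\lambda(x,t)v\quad(0<x<l(t)),\qquad v(0,t)=0,\qquad \mathcal Bv=U(t), \tag{2.1}
$$

where

$$
\lambda=\lambda_0-\tfrac14(\dot l^2+2\ddot l x),\qquad \mathcal Bv:=v_x(l(t),t)+\tfrac12\dot l(t)\,v(l(t),t).
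$$

The following assumption holds throughout. It covers constant boundaries and the numerical example of [1].

**Assumption 1.** The function $l$ is positive, real analytic and $P$-periodic on $\mathbb R$.

Fix $c>0$. The exact kernel is defined on $0\le y\le x\le l(t)$ by

$$
k_t=k_{xx}-k_{yy}-(\lambda(y,t)+c)k,\qquad k(x,0,t)=0,\qquad 2\tfrac{d}{dx}k(x,x,t)=-(\lambda(x,t)+c). \tag{2.2}
$$

This problem has a $P$-periodic $C^2$ solution, by [4, Theorem 5] and [1, Lemma 3.5]. Put $l_*=\min l$, $l^*=\max l$ and $M=\sup|k|$. We call $\lambda_0,c,l_*,l^*,\|\dot l\|_\infty,\|\ddot l\|_\infty,M$ the *data*.

For a kernel $a$, write $T_av(x,t)=\int_0^xa(x,y,t)v(y,t)\,dy$. Then $(I-T_k)^{-1}=I+T_q$ with a continuous periodic kernel $q$, and $|q|\le Me^{Ml^*}$. We also use the notation

$$
L=\partial_t-\partial_x^2+c,\qquad L^\dagger=\partial_t+\partial_y^2+\lambda(y,t),\qquad d=l(t)-x .
$$

The norms of $L^2(0,l(t))$ and $L^1(0,l(t))$ are $\|\cdot\|$ and $\|\cdot\|_1$. We fix a cutoff $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

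**Definition 2.1.** Let $P/\tau$ be a positive integer. A $P$-periodic kernel $\hat k$ is *admissible with window $\tau$* if $\hat k(x,0,t)=0$ and $\hat k$ is $C^2$ up to the boundary of each slab $i\tau<t<(i+1)\tau$. It is *matched* if it is $C^2$ for all $t$.

The periodically extended controller of [1] has $\tau=P$. Sine–cosine encoding produces matched kernels. In all cases the closed loop is (2.1) with

$$
U=\mathcal BT_{\hat k}v=\int_0^{l}\big(\hat k_x+\tfrac12\dot l\,\hat k\big)(l,y,t)\,v(y,t)\,dy+\hat k(l,l,t)\,v(l,t). \tag{2.3}
$$

Set $\tilde k=\hat k-k$. Inside each window, the residuals are

$$
\delta_0=2\tfrac{d}{dx}\tilde k(x,x,t),\qquad \delta_1=\tilde k_t-\tilde k_{xx}+\tilde k_{yy}+(\lambda(y,t)+c)\tilde k .
$$

We define

$$
\mathcal E_p=\|\tilde k\|_{L^p}+\|\delta_0\|_{L^2}+\|\delta_1\|_{L^2},\qquad
\mathcal E_{\sup}=\|\tilde k\|_{L^\infty}+\|\delta_0\|_{L^\infty}+\|\delta_1\|_{L^\infty}.
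$$

These norms are taken over all variables, with $t$ in one period. Up to a factor of three, the accuracy hypothesis of [1] is a bound on $\mathcal E_{\sup}$.

Solutions are weak solutions in $C_tL^2_x\cap L^2_tH^1_x$. We use standard parabolic theory [13], applied after mapping to a fixed interval. In particular, the closed loop is well posed, its solutions are smooth in the interior, and

$$
\|v(t)\|\le C(\hat k)\|v(t')\|\qquad\text{for }0\le t-t'\le1. \tag{2.4}
$$

As in [10], we keep the exact transformation and place the error in the boundary condition.

**Lemma 2.1.** *A function $v$ solves the closed loop if and only if $w=v-T_kv$ satisfies*

$$
Lw=0,\qquad w(0,t)=0,\qquad \mathcal Bw=g,\qquad\text{where } g=\mathcal Bz,\quad z=T_{\tilde k}v. \tag{2.5}
$$

*In that case, inside each window,*

$$
Lz=-f,\qquad f:=\delta_0v-T_{\delta_1}v. \tag{2.6}
$$

*Proof.* Let $a$ be $C^2$ with $a(x,0,t)=0$, and let $v$ solve the first two equations of (2.1). Two integrations by parts give

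$$
LT_av=-2\Big(\tfrac{d}{dx}a(x,x,t)\Big)v+\int_0^x\big(a_t-a_{xx}+a_{yy}+(\lambda(y,t)+c)a\big)v\,dy .
$$

The choice $a=\tilde k$ gives (2.6). The choice $a=k$ gives $Lw=0$. Thus, for any $g\in L^2_{\rm loc}$, the map $I-T_k$ takes solutions with $U=\mathcal BT_kv+g$ to solutions of $Lw=0$, $w(0,t)=0$, $\mathcal Bw=g$. Both problems are uniquely solvable and $I-T_k$ is invertible, so the converse holds too. Finally, (2.3) is the case $g=\mathcal BT_{\tilde k}v$. ∎

**Lemma 2.2.** *Let $\kappa\ge-2/(l^*)^2$, and suppose that $w_t-w_{xx}+\kappa w=F$, $w(0,t)=0$ and $\mathcal Bw=g$. There are $\omega,C>0$, depending only on $l^*$, such that*

$$
\tfrac{d}{dt}\|w\|^2+\omega\|w\|^2\le C\big(\|F\|_1^2+g^2\big).
$$

*Proof.* The term produced by the motion of the boundary cancels the Robin term. Hence

$$
\tfrac12\tfrac{d}{dt}\|w\|^2=-\|w_x\|^2-\kappa\|w\|^2+g\,w(l,t)+\textstyle\int Fw .
$$

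Now use $\|w\|^2\le4(l^*)^2\pi^{-2}\|w_x\|^2$, $\sup|w|\le\sqrt{l^*}\|w_x\|$, $8<\pi^2$ and Young's inequality. ∎

In particular, the period map of the homogeneous problem is a contraction. Let $\gamma>0$, take $F,g$ on $[-P/2,P/2]$, and extend them so that they are multiplied by $e^{\gamma P}$ in each period. Then $Lw=F$, $w(0,t)=0$, $\mathcal Bw=g$ has a unique solution with $w(\cdot,t+P)=e^{\gamma P}w(\cdot,t)$. We call it the *Floquet solution*. It satisfies

$$
\sup_{|t|\le P/2}\|w(t)\|^2\le C\int_{-P/2}^{P/2}\big(\|F\|_1^2+g^2\big)\,dt. \tag{2.7}
$$

We also need Green's identity. Suppose that $z_t-z_{xx}+\kappa z=F$, that $z$ and $\Psi$ vanish at $x=0$, and that $\Psi_x=\frac12\dot l\Psi$ at $x=l(t)$. Then

$$
\frac{d}{dt}\int_0^{l}z\Psi\,dx=\Psi(l,t)\,\mathcal Bz+\int_0^l z\,(\Psi_t+\Psi_{xx}-\kappa\Psi)\,dx+\int_0^lF\Psi\,dx. \tag{2.8}
$$

## 3 Stabilization via NO-based controller

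In this section we bound the control error $g$ by the state, and the state by $g$. The loss gives no useful pointwise bound on $g$, so we work with its time integrals.

### 3.1 Estimates of the control error

Let $v$ and $v^\circ$ be the closed-loop solutions for $\hat k$ and for $k$, with the same value $v_0$ at time $t_0$. Put

$$
\mu=c+2/(l^*)^2,\qquad h_*=\min\{1,l_*^2\}.
$$

Here $\mu$ is the decay rate of [1, Theorem 3.4] at zero error.

In the stability proofs, we multiply $v,v^\circ,w,z,f,g$ by $e^{\mu(t-t_0)}$ and keep their names. This replaces $L$ by $L-\mu$ in (2.5) and (2.6). Lemma 2.2 still applies, and it gives $\|v^\circ(t)\|\le C\|v_0\|$. Constants in this subsection depend only on the data and on the exponents involved.

**Lemma 3.1.** *Let $3<p\le\infty$, $0\le\sigma<1-3/p$ and $\theta=\frac12(1-\sigma-3/p)$. Let $(t_1,t_2)$ lie in one window, with $t_1\ge t_0$ and $t_2-t_1\le h_*$. Put $Q=\{0<x<l(t),\ t_1<t<t_2\}$. Then*

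$$
\Big|\int_{t_1}^{t_2}g\,dt\Big|\le C(t_2-t_1)^\theta\|d^\sigma z\|_{L^p(Q)}+C\|f\|_{L^1(Q)} .
$$

*Proof.* Set $\varrho(t)=\min\{t-t_1,t_2-t\}^{1/2}$ and $\Psi=e^{-\dot ld/2}\chi(d/\varrho)$. This function is allowed in (2.8), and $\Psi(l,t)=1$. Since $z$ is bounded, $\int z\Psi\,dx\to0$ as $t$ tends to $t_1$ or $t_2$. Moreover,

$$
|\Psi_t|+|\Psi_{xx}|+|\Psi|\le C\varrho^{-2}\mathbf 1_{d<\varrho}.
$$

Integrating (2.8) and using (2.6), we get

$$
\Big|\int_{t_1}^{t_2}g\,dt\Big|\le C\iint_Q|z|\,\varrho^{-2}\mathbf 1_{d<\varrho}+C\|f\|_{L^1(Q)} .
$$

Let $p'$ be the conjugate exponent. We have $\sigma p'<1$ and $1-(2+\sigma)p'=2\theta p'-2$. Therefore

$$
\iint_Q\big(d^{-\sigma}\varrho^{-2}\big)^{p'}\mathbf 1_{d<\varrho}=C\int_{t_1}^{t_2}\varrho^{2\theta p'-2}\,dt=C(t_2-t_1)^{\theta p'} .
$$

Hölder's inequality finishes the proof. ∎

Fix $T>t_0$, and extend functions of time by zero to $t<t_0$. Define

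$$
|\varphi|_r=\sup_{t\le T}\|\varphi\|_{L^r(t-1,t)},\qquad G_h(t)=\int_{t-h}^tg,\qquad [g]_{r,\vartheta}=\sup_{0<h\le h_*}h^{-\vartheta}|G_h|_r .
$$

The last quantity is finite for $\vartheta\le\frac12$, because $g\in L^2(t_0,T)$. No constant below depends on $T$.

The half-line heat potential of $g$ is

$$
S(d,t)=\int_0^\infty H(d,h)\,g(t-h)\,dh,\qquad H(d,h)=(\pi h)^{-1/2}e^{-d^2/(4h)-h}.
$$

It solves $S_t=S_{dd}-S$ with $-S_d(0,t)=g(t)$. For $0<\eta\le l_*$, put $s=\chi(d/\eta)e^{\dot ld/2}S(d,t)$. In $s_t-s_{xx}$, the coefficient of $S_d$ is $-2\eta^{-1}\chi'(d/\eta)e^{\dot ld/2}$. Consequently

$$
\mathcal Bs=g,\qquad |s|+|Ls|\le C_\eta\big(|S|+\mathbf 1_{d\ge\eta/2}|S_d|\big). \tag{3.1}
$$

**Lemma 3.2.** *Take $\eta=l_*$. For $1\le r\le\infty$, $0<\vartheta<\frac12$, $0<d\le l^*$ and $t_0\le t\le T$,*

$$
|S(d,\cdot)|_r\le C[g]_{r,\vartheta}\,d^{2\vartheta-1},\qquad \|(v-v^\circ-s)(t)\|\le C[g]_{\infty,\vartheta}.
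$$

*Proof.* Integration by parts gives $S(d,t)=-\int_0^\infty H_h(d,h)G_h(t)\,dh$. For $d\le l^*$,

$$
|H_h|\le C(d^2+h)^{-3/2}e^{-h/2},\qquad |H_{hd}|\le C(d^2+h)^{-2}e^{-h/2}.
$$

By splitting long intervals, $|G_h|_r\le C[g]_{r,\vartheta}h^\vartheta(1+h)$ for every $h>0$. Minkowski's inequality gives the first estimate. It also gives $|S_d(d,\cdot)|_r\le C[g]_{r,\vartheta}d^{2\vartheta-2}$.

Since $d^{2\vartheta-1}$ is integrable, (3.1) shows that $\|s\|_1+\|(L-\mu)s\|_1\le C[g]_{\infty,\vartheta}$. Let $w^\circ=v^\circ-T_kv^\circ$. The function $w-w^\circ-s$ has zero initial and boundary data and source $-(L-\mu)s$. By Lemma 2.2, its $L^2$ norm is at most $C[g]_{\infty,\vartheta}$. The second estimate now follows from

$$
v-v^\circ-s=(I+T_q)(w-w^\circ-s)+T_qs . \qquad ∎
$$

### 3.2 Decay estimate over an infinite horizon

We can now state the main positive result. Its statement refers to the original, unweighted solutions.

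**Theorem 3.3.** *Let $4\le p<\infty$. There are $\varepsilon_p,C_p>0$, depending only on the data, $p$ and $\tau$, with the following property. If $\hat k$ is admissible with window $\tau$ and $\mathcal E_p\le\varepsilon_p$, then for all $t\ge t_0$ and $v_0\in L^2(0,l(t_0))$,*

$$
\|v(t)\|\le C(\hat k)\,e^{-\mu(t-t_0)}\|v_0\|,\qquad
\|v(t)-v^\circ(t)\|_1\le C_p\,\mathcal E_p\,e^{-\mu(t-t_0)}\|v_0\|. \tag{3.2}
$$

*If $p>6$, the second estimate also holds in the $L^2$ norm, and $C(\hat k)$ can be replaced by $C_p$.*

*Proof.* We use the weighted quantities. Choose $0<\sigma<\frac14$. If $p>6$, require also $\sigma<\frac12-\frac3p$. Put

$$
\beta=\sigma+\tfrac3p<1,\qquad \theta=\tfrac12(1-\beta),\qquad N=[g]_{\infty,\theta}+[g]_{p,\theta+1/p},\qquad Y=\|v_0\|+N.
$$

Note that $\theta+1/p<\frac12$. By Lemma 3.2,

$$
|s|\le CNd^{-\beta},\qquad |S(d,\cdot)|_p\le CNd^{-\sigma-1/p},\qquad \|v-s\|\le CY. \tag{3.3}
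$$

*Step 1: the function $z$.* The hypothesis $p\ge4$ is equivalent to $3p'/p\le1$. Hence

$$
\int_0^x(l-y)^{-\beta p'}\,dy\le C\int_{l-x}^\infty u^{-\sigma p'-1}\,du=Cd^{-\sigma p'} .
$$

Together with (3.3) and $p'<2$, this gives $d^\sigma\|v(t)\|_{L^{p'}(0,x)}\le CY$. The integral defining $z(x,t)$ runs only over $(0,x)$, so

$$
d^\sigma|z(x,t)|\le CY\|\tilde k(x,\cdot,t)\|_{L^p(0,x)} .
$$

Thus $A(t):=\|d^\sigma z(t)\|_{L^p(0,l(t))}$ satisfies $|A|_p\le C\mathcal E_pY$.

*Step 2: the function $f$.* Since $\sigma+1/p<\frac12$, the function $d^{-\sigma-1/p}$ is square integrable. By (3.3) and Minkowski's inequality,

$$
\big|\,\|v(\cdot)\|\,\big|_p\le CY. \tag{3.4}
$$

Let $F(t)=\|f(t)\|_1$. Then $F(t)\le C(\|\delta_0(t)\|_{L^2}+\|\delta_1(t)\|_{L^2})\|v(t)\|$. Hence $|F|_r\le C\mathcal E_pY$, where $1/r=1/2+1/p$.

*Step 3: closing the estimate.* An interval of length $h\le h_*$ meets at most $2+1/\tau$ windows. Lemma 3.1 therefore gives

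$$
|G_h(t)|\le Ch^\theta\Big(\int_{t-h}^tA^p\Big)^{1/p}+C\int_{t-h}^tF .
$$

By the inequalities of Hölder and Young,

$$
|G_h|_\infty\le C\big(h^\theta+h^{1/2-1/p}\big)\mathcal E_pY,\qquad
|G_h|_p\le C\big(h^{\theta+1/p}+h^{1/2}\big)\mathcal E_pY .
$$

So $N\le C\mathcal E_p(\|v_0\|+N)$. Since $N$ is finite, a small $\mathcal E_p$ implies $N\le2C\mathcal E_p\|v_0\|$, uniformly in $T$.

The second estimate in (3.2) follows from Lemma 3.2, because $d^{-\beta}$ is integrable. If $p>6$, then $\beta<\frac12$ and the same argument works in $L^2$. Finally, (2.4) bounds $\|v(t)\|$ by $C(\hat k)$ times the minimum of $\|v\|$ on $[t-1,t]\cap[t_0,t]$. With (3.4), this gives the first estimate in (3.2). This last step is Datko's argument [14]. ∎

### 3.3 Accuracy needed without periodic encoding

We return to uniform errors and track the dependence on the window. For $\tau=P$, the condition of [1, Theorem 3.6] on the uniform error $\varepsilon$ is

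$$
2\mu-C_0\varepsilon-\frac2P\ln\big(1+\sqrt2\,\varepsilon l^*C_I\big)>0,
$$

where $C_0,C_I\ge1$. It forces $\varepsilon=O(P)$. The next theorem gives the true order.

**Theorem 3.4.**

*(a) There are $c_1,C>0$, depending only on the data, such that every admissible kernel with window $\tau$ and $\mathcal E_{\sup}\le c_1\min\{1,\sqrt\tau\}$ gives $\|v(t)\|\le Ce^{-\mu(t-t_0)}\|v_0\|$.*

*(b) For every $\gamma>0$ there is $C_1=C_1(l,\lambda_0,c,\gamma)$ with the following property. For every $\tau=P/n$, $n\in\mathbb N$, some admissible kernel with window $\tau$ and $\mathcal E_{\sup}\le C_1\sqrt\tau$ has a nonzero closed-loop solution with $v(\cdot,t+P)=e^{\gamma P}v(\cdot,t)$. If $l$ is constant, $C_1$ is independent of $P$.*

*Proof.* (a) Use the weighted quantities, and let $X=\sup_{t_0\le t\le T}\|v(t)\|$. Then $|z|+\|f\|_1\le C\mathcal E_{\sup}X$. The windows cut an interval of length $h\le h_*$ into at most $2+h/\tau$ pieces. Their lengths $h_i$ satisfy

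$$
\sum_i h_i^{1/2}\le\big((2+h/\tau)h\big)^{1/2}\le Ch^{1/2}\max\{1,\tau^{-1/2}\}.
$$

Lemma 3.1 with $p=\infty$ and $\sigma=0$ gives $[g]_{\infty,1/3}\le C\mathcal E_{\sup}\max\{1,\tau^{-1/2}\}X$. Since $d^{-1/3}$ is square integrable, Lemma 3.2 gives $X\le C\|v_0\|+C[g]_{\infty,1/3}$. For small $c_1$, the last term is absorbed.

(b) Here nothing is weighted. Let $w$ be the Floquet solution with $F=0$ and $g=e^{\gamma t}$. Put $v=(I+T_q)w$ and $\bar v=e^{-\gamma t}v$, so that $\bar v$ is periodic. The function $w$ is smooth up to the boundary and $\mathcal Bw\neq0$. Hence $\bar v(\cdot,t)\not\equiv0$ for every $t$.

By compactness of the period, there are $\eta\in(0,l_*)$ and a smooth periodic cutoff $\chi_1\ge0$, supported in $\eta\le y\le l(t)-\eta$, such that $\int\chi_1\bar v^2\,dy>0$ for all $t$. Define

$$
\phi(y,t)=\chi_1\bar v\Big/\!\int\chi_1\bar v^2\,dy .
$$

Then $\phi$ is smooth and periodic, and $\int\phi v\,dy=e^{\gamma t}$.

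Let $S_1(d,t)=\int_0^tH(d,h)\,dh$ be the potential of a unit flux. On the window $i\tau<t<(i+1)\tau$, set

$$
s=\chi(2d/\eta)\,e^{\dot ld/2}S_1\big(d,t-(i-1)\tau\big),\qquad \tilde k=s(x,t)\,\phi(y,t).
$$

The time argument of $S_1$ lies in $[\tau,2\tau]$. So $s$ is smooth on the closed window, and $|S_1|+\mathbf 1_{d\ge\eta/4}|\partial_dS_1|\le C\sqrt\tau$. By (3.1), $\mathcal Bs=1$ and $|s|+|Ls|\le C\sqrt\tau$.

The support of $\phi$ lies strictly to the left of the support of $s$. Therefore

$$
\delta_0=0,\qquad \delta_1=(Ls)\phi+sL^\dagger\phi,\qquad T_{\tilde k}v=e^{\gamma t}s .
$$

It follows that $\mathcal E_{\sup}\le C_1\sqrt\tau$ and $\mathcal BT_{\tilde k}v=e^{\gamma t}=\mathcal Bw$. By Lemma 2.1, $v$ solves the closed loop. If $l$ is constant, then $k$, $\bar v$ and $\phi$ can be taken independent of $t$ and of $P$. ∎

**Remark 3.1.** Matched kernels tolerate a uniform error that depends only on the data [1, Theorem 3.8]. Part (b), with $l$ constant and $\tau=P$, shows that this is false for unmatched kernels. No condition depending only on the data and on $P$ can allow more than $O(\sqrt P)$.

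## 4 Sharpness of the exponents

In this section we show that the exponents in Theorem 3.3 cannot be improved. In each example we first construct the trajectory, and then a kernel that produces it. Nothing is weighted.

### 4.1 Boundary layers and probes

Take a nonzero $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$, and superpose classical thermal waves:

$$
Z(X,s)=\operatorname{Re}\int\zeta(\omega)\,e^{i\omega s+\sqrt{i\omega}\,X}\,d\omega,\qquad \operatorname{Re}\sqrt{i\omega}>0 .
$$

Then $Z_s=Z_{XX}$. On $X\le1$, the function $Z$ and its derivatives decay faster than any power of $|X|+|s|$. Also, $Z(\cdot,0)$ is analytic and $Z(0,0)>0$. We may therefore fix $\Phi\in C_c^\infty(-2,-1)$ with $\int\Phi(X)Z(X,0)\,dX=1$.

Let $J\ge3$, $n$ and $m$ be positive integers, and let $\nu\to0$. Constants may depend on $J,n,m$, but not on $\nu$. Put $x_0=l(0)$ and $h_0=1$. For $1\le j\le n+1$, put

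$$
h_j=\nu^{J+2j},\qquad r_j=h_j/\nu,\qquad B_j=\{|x-x_0|\le r_j,\ |t|\le r_j^2\}.
$$

Thus $r_{j+1}\le\nu h_j$, with equality for $j\ge1$. For $|t|\le r_j^2$ we have $l(t)-x_0=o(h_j)$.

For $1\le j\le n$, the $j$th *layer* is

$$
z_j(x,t)=e^{-ct}\,\chi\Big(\frac{x-x_0}{r_j}\Big)\chi\Big(\frac t{r_j^2}\Big)Z\Big(\frac{x-x_0}{h_j},\frac t{h_j^2}\Big).
$$

It is supported in $B_j$. On $0\le x\le l(t)$,

$$
|z_j|\le C,\qquad \|z_j(t)\|_1\le Ch_j,\qquad \|z_j\|_{L^p}\le Ch_j^{3/p},\qquad \|Lz_j\|_{L^\infty}=O(\nu^\infty). \tag{4.1}
$$

The last bound means decay faster than every power of $\nu$. It holds because the cutoffs vary only where $|X|+|s|\ge1/(2\nu)$.

The *probes* are approximate solutions of the adjoint plant equation.

**Lemma 4.1.** *Let $\Phi_0\in C_c^\infty(0,x_0)$. There are smooth functions $\phi_0,\dots,\phi_n$ with*

$$
\phi_0(y,0)=\Phi_0(y),\qquad \phi_j(y,0)=h_j^{-1}\Phi\big((y-x_0)/h_j\big)\quad(j\ge1),
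$$

*such that $\phi_j(\cdot,t)$ is supported in the support of $\phi_j(\cdot,0)$ and, for $|t|\le r_{j+1}^2$,*

$$
|\phi_j(y,t)-\phi_j(y,0)|\le C\nu^2h_j^{-1},\qquad |L^\dagger\phi_j|\le C\nu^{2m}h_j^{-3}.
$$

*Proof.* Let $\lambda^{(i)}(y)$ be the Taylor coefficients of $\lambda$ at $t=0$. Take $\phi_j=\sum_{i=0}^mt^i\phi_{j,i}(y)$, where

$$
(i+1)\phi_{j,i+1}=-\phi_{j,i}''-\sum_{i'\le i}\lambda^{(i')}\phi_{j,i-i'} .
$$

This recursion does not enlarge supports. By induction, $|\partial_y^a\phi_{j,i}|\le C_ah_j^{-1-2i-a}$. The terms of order below $t^m$ in $L^\dagger\phi_j$ cancel, so $|L^\dagger\phi_j|\le C|t|^mh_j^{-3-2m}$. Now use $|t|\le\nu^2h_j^2$. ∎

Let $v$ solve the PDE in (2.1), and define the *reading* $R_j(t)=\int\phi_jv\,dy$. For $|t|\le r_{j+1}^2$,

$$
|\dot R_j|=\Big|\int(L^\dagger\phi_j)\,v\,dy\Big|\le C\nu^{2m}h_j^{-3}\|v(t)\|. \tag{4.2}
$$

Suppose that $R_j\ne0$ on this interval, and let $z$ be smooth and supported in $B_{j+1}$. For small $\nu$, the support of $\phi_j$ lies strictly to the left of $x_0-r_{j+1}$. So the kernel $a=z(x,t)\phi_j(y,t)/R_j(t)$ is smooth and vanishes near $y=0$ and near $y=x$. It contributes nothing to $\delta_0$, and

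$$
T_av=z,\qquad
\delta_1[a]=\frac{(Lz)\,\phi_j}{R_j}+\frac{z\,L^\dagger\phi_j}{R_j}-\frac{z\,\phi_j\dot R_j}{R_j^2}. \tag{4.3}
$$

### 4.2 Instability for $p<4$

We use a chain of layers in which each layer is read in order to write a thinner and taller one. The last layer is so tall that a uniformly small kernel error converts it into an input pulse of unit mass.

**Theorem 4.2.** *Let $1\le p<4$ and $\varepsilon,\gamma>0$. There is a matched kernel with*

$$
\delta_0=0,\qquad \|\tilde k\|_{L^p}+\|\delta_1\|_{L^\infty}<\varepsilon,
$$

*whose closed loop has a nonzero solution satisfying $v(\cdot,t+P)=e^{\gamma P}v(\cdot,t)$.*

*Proof.* Choose an integer $J\ge9/(4/p-1)$, and let $n=4J+13$. Put

$$
A_0=A_{n+1}=1,\qquad A_j=h_1^{-3/4}\nu^{-9(j-1)}\quad(1\le j\le n).
$$

Since $9(n-1)=4+4(J+2n)$, we have

$$
A_n\ge\nu^{-4}h_n^{-4}. \tag{4.4}
$$

*Step 1: the pulse.* Write $r=r_{n+1}$. Take $b_0\in C_c^\infty(0,1)$ with $b_0\ge0$ and $\int b_0=1$, and set

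$$
b(t)=r^{-2}b_0(t/r^2),\qquad z_{n+1}=(x-l(t))\,\chi\big((x-x_0)/r\big)\,b(t).
$$

Then $z_{n+1}$ is supported in $B_{n+1}$, and

$$
\mathcal Bz_{n+1}=b,\qquad |z_{n+1}|\le Cr^{-1},\qquad |Lz_{n+1}|\le Cr^{-3}. \tag{4.5}
$$

Let $w^\flat$ be the Floquet solution with $F=0$ and $g=b$. By (2.7), $\|w^\flat(t)\|\le C/r$ for $|t|\le P/2$. We claim that $w^\flat(\cdot,0)$ converges in $L^2$ to a nonzero limit as $r\to0$.

Let $\mathcal S$ be the homogeneous evolution from time $0$ to time $P$. Let $W_r$ be the state at time $P$ produced by the pulse from zero initial data. Then

$$
w^\flat(\cdot,0)=(e^{\gamma P}-\mathcal S)^{-1}W_r .
$$

Given $\psi_P\in L^2$, solve $\psi_t+\psi_{xx}-c\psi=0$ backward from $\psi(\cdot,P)=\psi_P$, with $\psi(0,t)=0$ and $\psi_x=\frac12\dot l\psi$ at $x=l(t)$. By (2.8),

$$
\langle W_r,\psi_P\rangle=\int b(t)\,\psi(l(t),t)\,dt .
$$

Parabolic smoothing bounds the $C^1$ norm of $\psi$ on $0\le t\le P/2$ by $C\|\psi_P\|$. So $W_r$ converges in norm to the element $W_0$ defined by $\langle W_0,\psi_P\rangle=\psi(x_0,0)$. For $\psi_P>0$, the strong maximum principle and Hopf's lemma give $\psi(x_0,0)>0$. Hence $W_0\ne0$, and the claim follows.

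Thus $(I+T_q)w^\flat(\cdot,0)$ has a limit $v_*\neq0$. Choose $\Phi_0$ in Lemma 4.1 so that $\int\Phi_0v_*\,dy=1$.

*Step 2: the trajectory.* Let $w$ be the Floquet solution with $F=0$ and $g=\sum_{j=1}^{n+1}A_j\mathcal Bz_j$. Put $v=(I+T_q)w$. For $|t|\le P/2$,

$$
w=w^\flat+\sum_{j=1}^nA_jz_j+w^\sharp,
$$

where $w^\sharp$ is the Floquet solution with $F=-\sum_{j\le n}A_jLz_j$ and $g=0$. By (4.1) and (2.7), $\|w^\sharp(t)\|=O(\nu^\infty)$. In particular, $\|v(t)\|\le C\nu^{-B}$ for $|t|\le P/2$, with $B$ depending only on $J$ and $n$. The trajectory does not depend on $m$.

*Step 3: the readings.* We show that

$$
R_j(t)=A_j(1+o(1))\qquad\text{for }|t|\le r_{j+1}^2,\quad 0\le j\le n. \tag{4.6}
$$

First take $t=0$. A layer $z_i$ with $i>j$ vanishes on the support of $\phi_j$ and to the left of it. So does $T_qz_i$. These layers contribute nothing, and hence $R_0(0)\to1$. For $j\ge1$ the remaining contributions are as follows.

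- Layer $j$ contributes $A_j(1+O(h_j))$, by the choice of $\Phi$ and the bound $|T_qz_j|\le Ch_j$.
- The layers with $1\le i<j$ contribute $O(\nu^9A_j)$.
- The sum $w^\flat+w^\sharp$ is bounded in $L^2$ at $t=0$, so it contributes $O(h_j^{-1/2})$. This is $o(A_j)$, since $A_jh_j^{1/2}=h_1^{-1/4}\nu^{-8(j-1)}$.

This proves (4.6) at $t=0$. For large $m$, (4.2) extends it to the whole interval.

*Step 4: the kernel.* For $|t|\le P/2$, define

$$
\tilde k=\sum_{j=1}^{n+1}A_j\,\frac{z_j(x,t)\,\phi_{j-1}(y,t)}{R_{j-1}(t)},
$$

and extend it periodically. It is smooth, and $\delta_0=0$. By (4.3), $T_{\tilde k}v=\sum_jA_jz_j$ on this period, so $\mathcal BT_{\tilde k}v=\mathcal Bw$ there. Both sides are multiplied by $e^{\gamma P}$ in each period, so the identity holds for all $t$. By Lemma 2.1, $v$ solves the closed loop. It is nonzero because $R_0(0)\ne0$.

We now estimate the terms of $\tilde k$ in $L^p$, using (4.1) and (4.6). The first is at most $Ch_1^{3/p-3/4}$, which tends to zero. For $2\le j\le n$, the $j$th is at most

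$$
C\nu^{-9}h_j^{3/p}h_{j-1}^{1/p-1}=C\nu^{-9+6/p}h_{j-1}^{4/p-1}\le C\nu^{6/p},
$$

because $h_{j-1}\le\nu^J$. By (4.4) and (4.5), the last is uniformly bounded by $Cr^{-1}h_n^{-1}A_n^{-1}$, which tends to zero.

Finally, consider $\delta_1$, given by (4.3). Since $r=\nu h_n$,

$$
\big|(Lz_{n+1})\,\phi_n/R_n\big|\le C\nu^{-3}h_n^{-4}A_n^{-1}\le C\nu .
$$

Every other term contains one of the factors $Lz_j$ with $j\le n$, $L^\dagger\phi_j$, or $\dot R_j$. Each such term is $O(\nu^{2m-B'})$, with $B'$ depending only on $J$ and $n$. Fix $m>B'$ large enough for Step 3, and let $\nu\to0$. ∎

**Remark 4.1.** The time dependence of the learned kernel is essential. Suppose that $l$ is constant and $\hat k$ does not depend on $t$. Then $\tilde k$ solves a Goursat problem, and its integral equation gives $\sup|\tilde k|\le C(\|\delta_0\|_{L^1}+\|\delta_1\|_{L^1})$. By Theorem 3.3, a small mean-square loss suffices in that case.

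### 4.3 Unbounded overshoot for $p\le6$

By Hölder's inequality, it is enough to treat $p=6$. A single layer is critical for this exponent, so we superpose many.

**Theorem 4.3.** *For all $\varepsilon,\Lambda>0$ there is a matched kernel with*

$$
\delta_0=0,\qquad \|\tilde k\|_{L^6}+\|\delta_1\|_{L^\infty}<\varepsilon,
$$

*whose closed loop has a solution satisfying $\|v(0)\|>\Lambda\|v(-P/2)\|>0$.*

*Proof.* Fix a solution $w^\circ$ of $Lw^\circ=0$, $w^\circ(0,t)=0$, $\mathcal Bw^\circ=0$ with a positive initial value at time $-P/2$. Then $w^\circ(\cdot,0)\not\equiv0$. Choose $\Phi_0$ so that $\int\Phi_0\,(I+T_q)w^\circ(\cdot,0)\,dy=1$. Take $J=3$ and

$$
z=n^{-1/4}\sum_{j=1}^nh_j^{-1/2}z_j .
$$

Let $w$ solve $Lw=0$, $w(0,t)=0$, $\mathcal Bw=\mathcal Bz$, with the same initial value as $w^\circ$. Put $v=(I+T_q)w$. By (4.1) and Lemma 2.2, $w=w^\circ+z+O(\nu^\infty)$ in $L^2$ for $|t|\le P/2$.

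As in Step 3 above, $R_0=1+o(1)$ for $|t|\le r_1^2$ when $m$ is large. Define $\tilde k=z\phi_0/R_0$ and extend it periodically. By (4.3) and Lemma 2.1, $v$ solves the closed loop on $[-P/2,P/2]$. Also $\delta_0=0$, and $\|\delta_1\|_{L^\infty}\to0$ when $m$ is large.

By scaling, as $\nu\to0$,

$$
\|h_j^{-1/2}z_j\|_{L^6}\to\|Z\|_{L^6(X<0)},\qquad
\|h_j^{-1/2}z_j(\cdot,0)\|\to\|Z(\cdot,0)\|_{L^2(X<0)}>0 .
$$

The part of $h_j^{-1/2}z_j$ inside $B_{j+1}$ is $O(\nu^{1/2})$ in both norms. The sets $B_j\setminus B_{j+1}$ are disjoint. Therefore

$$
\limsup_{\nu\to0}\|\tilde k\|_{L^6}\le C'n^{-1/4+1/6}=C'n^{-1/12},\qquad
\liminf_{\nu\to0}\|v(0)\|\ge c'n^{1/4}-C',
$$

where $c',C'>0$ do not depend on $n$ or $m$. The initial value $v(\cdot,-P/2)$ is fixed. Choose $n$ large, then $m$ large, and then $\nu$ small. ∎

### 4.4 Realization by networks with periodic encoding

Put $\xi_\pm=(x\pm y)/l(t)$. The trunk input used in [1] is an affine image of

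$$
\big(\xi_+,\ \xi_-,\ \cos(2\pi t/P),\ \sin(2\pi t/P)\big). \tag{4.7}
$$

For a fixed $l$, a tanh network of these variables is the output of a DeepONet with a constant branch.

**Corollary 4.4.** *In Theorems 4.2 and 4.3, $\hat k$ can be taken to be a one-hidden-layer tanh network of the variables (4.7). The condition $\delta_0=0$ is then replaced by $\|\delta_0\|_{L^\infty}<\varepsilon$. The conclusion of Theorem 4.2 becomes that the closed-loop period map has an eigenvalue of modulus at least $e^{\gamma P}$.*

*Proof.* Start from the kernel given by Theorem 4.2 with $2\gamma$ in place of $\gamma$, or from the one given by Theorem 4.3. It is a $C^2$ function on the product of a triangle and a circle, so it extends to a $C^2$ function on $\mathbb R^4$. One-hidden-layer tanh networks approximate every $C^2$ function, together with its derivatives up to order two, uniformly on compact sets [15, Theorem 3].

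From each approximating network, subtract its value with both $\xi_\pm$ replaced by $(\xi_++\xi_-)/2$. The result is a network of the same kind that vanishes at $y=0$. It still converges to $\hat k$ in $C^2$. Hence the errors, the residuals and the gains in (2.3) converge uniformly.

By the energy estimate, the closed-loop evolution operators converge in operator norm. This preserves the strict inequality in Theorem 4.3. The period map is compact by parabolic smoothing, so $e^{2\gamma P}$ is an isolated eigenvalue of finite multiplicity. Every sufficiently close operator has an eigenvalue near it [16, Chapter IV, §3.5]. ∎

**Remark 4.2.** These results concern what a loss can certify. They give no bound on the size of the network, and they do not say that training finds such kernels. In particular, they do not contradict the simulations of [1], where the error of $\hat k_x$ on the actuated boundary was checked separately.

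## 5 Conclusion

For analytic periodic boundaries, we have found how far the accuracy hypothesis of [1] can be relaxed in the scale of $L^p$ kernel errors. With residuals small in $L^2$, stability is guaranteed exactly for $p\ge4$, and a uniform overshoot bound exactly for $p>6$. A mean-square loss therefore does not certify stability, even with periodic encoding, while a fourth-power loss on the kernel values does. Without the encoding, the tolerable uniform error has the order of the square root of the window length.

The best constant in the square-root law remains open. It would also be useful to obtain versions of Theorem 3.3 for sampled losses and for Dirichlet actuation.
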